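# Spurious Curvature in Additive Quantile Regression: Local Minimizers Under a Two-Fold Penalty

Claude

*Autonomous unpublished manuscript*

The two-fold SCAD method finds the linear components of an additive quantile model by penalizing the $L_2$ norm of each second derivative. Its theory concerns the global minimizer of a nonconvex criterion, whereas its algorithm is a local descent. We ask whether all local minimizers select the right model and, if not, whether another penalty on the second derivative would make them do so. We consider a fixed number of covariates, regular densities, and components of Hölder smoothness $d>1/2$. For SCAD with the usual number $K$ of knots, the second tuning parameter has a sharp threshold, an explicit constant times $K^{5/2}/\sqrt n$. When $d\le 2$, every tuning allowed by the existing theory falls below it, and any subset of the linear components is declared nonlinear by some local minimizer. When $d<2$, removing these minimizers has a price. Among deterministic, continuous, nondecreasing penalty functions, with $K=o(n/\log n)$, the best convergence exponent that can be guaranteed for all local minimizers together with correct selection is $4d/(5d+10)$, which is below the minimax exponent $d/(2d+1)$. If the joint density of errors and covariates is twice continuously differentiable, this exponent is attained by adding to SCAD a tail that grows like the $2/5$ power. At $d=2$ the same repair gives the optimal rate $n^{-2/5}$.

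KEY WORDS: Nonconvex regularization; Oracle property; Partially linear additive models; Roughness penalty; Stationary points.

## 1. INTRODUCTION

In additive quantile regression one observes independent copies $(X_i,Y_i)$, $1\le i\le n$, of

$$Y=m(X)+\epsilon,\qquad m(x)=\mu+\sum_{j=1}^p m_j(x_j),\qquad P(\epsilon\le 0\mid X)=\tau. \tag{1}$$

Each component may be zero, linear, or nonlinear, and the analyst seldom knows which. Lian (2012) decides this in one step, by fitting splines $g_j$ and applying the SCAD penalty of Fan and Li (2001) to both $\|g_j\|$ and the curvature $\|g_j''\|$. Related double-penalty methods for mean regression appear in Lian, Chen, and Yang (2012) and Lian, Liang, and Ruppert (2015). Another approach splits each component explicitly into linear and nonlinear parts (Zhang, Cheng, and Liu 2011; Huang, Wei, and Ma 2012; Klein, Lee, and Mateu 2026).

The criterion is not convex, so it matters which local minimizer is computed. For ordinary variable selection this issue is well understood. Oracle results for suitable local solutions are available in additive quantile regression (Sherwood and Wang 2016; Sherwood and Maidman 2022), and a good initial value leads to the oracle solution (Fan, Xue, and Zou 2014). The strongest results cover *all* stationary points; see Loh and Wainwright (2015, 2017) for smooth losses and Wang and He (2024) for linear quantile regression. They use the convexity of the loss to offset the concavity of the penalty. That is not possible for a curvature penalty, since a spline with $K$ knots can have $\|g_j''\|^2$ of order $K^4\|g_j\|^2$.

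In this article we determine what can be guaranteed for all local minimizers when linearity is selected through curvature. The number $p$ is fixed, and the regularity conditions are listed in Section 2.3. Noise alone gives a linear component a fitted curvature of order $K^{5/2}/\sqrt n$. With the usual $K$, this does not vanish when $d\le2$, and it lands where SCAD is flat. We locate the resulting transition, including its constant. We then show that a deterministic monotone penalty can remove the false curvature only by continuing to grow at least like $n^{-4/5}t^{2/5}$ in the curvature $t$. For $d<2$, that growth creates oversmoothed local minimizers. Under a smoothness condition on the densities, an explicit penalty attains the best possible compromise.

The closest lower bound that we know is due to Zhang, Wainwright, and Jordan (2017). They construct ill-conditioned sparse linear regressions in which every coordinate-separable penalty has a slowly converging local minimizer. We borrow their way of posing the problem. Our obstruction is different, and occurs with independent uniform covariates, normal errors, and even $p=1$. The power $2/(2s+1)$ of an $s$th-order Sobolev seminorm is known from the theory of global minimizers with complexity penalties (van de Geer 2001). Here it arises as the growth needed to exclude spurious local minimizers.

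Section 2 defines the criteria and states the results. Section 3 evaluates the constants and exponents, and Section 4 concludes. The proofs are in the Appendix.

## 2. TWO-FOLD PENALIZATION AND ITS LOCAL MINIMIZERS

### 2.1 Spline-Based Criteria

Let $\mathbb S$ be the splines of order $q\ge3$ on $K$ equal subintervals of $[0,1]$. Let $\mathbb G$ consist of the functions $g=\mu_g+\sum_j g_j(x_j)$ with $g_j\in\mathbb S$ and $\sum_i g_j(X_{ij})=0$. We write $\|\cdot\|$ for the Lebesgue $L_2$ norm. With $\rho_\tau(u)=u(\tau-I\{u\le0\})$, consider

$$Q(g)=L_n(g)+\sum_{j=1}^p p_{\lambda_1}(\|g_j\|)+\sum_{j=1}^p\Lambda_n(\|g_j''\|),\qquad L_n(g)=\frac1n\sum_{i=1}^n\rho_\tau\{Y_i-g(X_i)\}. \tag{2}$$

The SCAD function has $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with $a>2$ fixed. The curvature penalty $\Lambda_n$ is continuous and nondecreasing. The quantities $K$, $\lambda_1$, and $\Lambda_n$ are deterministic. Lian's criterion is the case $\Lambda_n=p_{\lambda_2}$. We will also use

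$$\Lambda_n(t)=p_{\lambda_2}(t)+\frac{\kappa}{n}(1+nt^2)^{1/5}. \tag{3}$$

Let $\mathcal Z$, $\mathcal L$, and $\mathcal N$ index the zero, nonzero linear, and nonlinear components of $m$, where $Em_j(X_j)=0$. A fit has the *true structure* if its components fall into the same three sets. An *oracle fit* minimizes $L_n$ subject to $g_j=0$ for $j\in\mathcal Z$ and $g_j''=0$ for $j\in\mathcal L$.

### 2.2 Stationary Points and Algorithms

A point is *stationary* if all one-sided directional derivatives of $Q$ there are nonnegative. For nonnegative weights $\alpha$, define the convex function

$$Q_\alpha(g)=L_n(g)+\sum_j\alpha_{1j}\|g_j\|+\sum_j\alpha_{2j}\|g_j''\|.$$

When $\Lambda_n$ is continuously differentiable, let $\alpha(g)$ have entries $p'_{\lambda_1}(\|g_j\|)$ and $\Lambda_n'(\|g_j''\|)$. The functions $Q$ and $Q_{\alpha(g)}$ have the same directional derivatives at $g$. Hence $g$ is stationary exactly when it minimizes $Q_{\alpha(g)}$, and every local minimizer is stationary.

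The local linear approximation (LLA) algorithm of Zou and Li (2008) repeatedly replaces $g$ by a minimizer of $Q_{\alpha(g)}$. Lian's algorithm uses quadratic majorizers built from the same weights. The added term in (3) is concave in $t^2$, so it has such a majorizer too.

### 2.3 Asymptotic Results

We use the following assumptions.

(A1) $X$ has a continuous, strictly positive density $\varrho$ on $[0,1]^p$.

(A2) The conditional distribution function $F(e\mid x)$ of $\epsilon$ satisfies $F(0\mid x)=\tau$. Its density $f(e\mid x)$ is bounded and jointly continuous, with $f(0\mid x)>0$.

(A3) Each $m_j$ is Hölder of order $d>1/2$, and $q\ge d+2$. For integer $d$, this means that the derivative of order $d-1$ is Lipschitz.

(A4) The joint density $f(e\mid x)\varrho(x)$ is twice continuously differentiable on $[-e_0,e_0]\times[0,1]^p$ for some $e_0>0$.

Let $\varrho_j$ be the density of $X_j$, and put $\omega_j(x)=\varrho_j(x)E\{f(0\mid X)\mid X_j=x\}$. Define

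$$\nu_n=\frac{K^{5/2}}{\sqrt n},\qquad \chi_j^2=\tau(1-\tau)\gamma_q\int_0^1\frac{\varrho_j}{\omega_j^2},\qquad \gamma_q=\frac1{2\pi}\int_0^{2\pi}\frac{\sum_{l\in\mathbb Z}(\theta+2\pi l)^{4-2q}}{\sum_{l\in\mathbb Z}(\theta+2\pi l)^{-2q}}\,d\theta.$$

Our first result uses the tuning conditions of Lian (2012, theorem 2).

**Theorem 1.** Assume (A1)–(A3). Let $\Lambda_n=p_{\lambda_2}$, $K\asymp n^{1/(2d+1)}$, $\lambda_1,\lambda_2\to0$, and $n^{d/(2d+1)}\min(\lambda_1,\lambda_2)\to\infty$. The following hold with probability tending to one.

(a) Every stationary point satisfies $\|g-m\|\le Cn^{-d/(2d+1)}$. Its zero components are exactly those in $\mathcal Z$, and its components in $\mathcal N$ are nonlinear. Every global minimizer is an oracle fit.

(b) If $j\in\mathcal L$ and $\liminf a\lambda_2/\nu_n>\chi_j$, then $g_j$ is linear at every stationary point. If this inequality holds for all $j\in\mathcal L$, every stationary point is an oracle fit.

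(c) Let $\mathcal L^*=\{j\in\mathcal L:\limsup a\lambda_2/\nu_n<\chi_j\}$. For each $\mathcal A\subset\mathcal L^*$, there is a local minimizer whose nonlinear components are exactly $\mathcal N\cup\mathcal A$. LLA started at an unpenalized fit leaves every component in $\mathcal L^*$ nonlinear at every iteration.

*Remark 1.* Here $\nu_n\asymp n^{(2-d)/(2d+1)}$. If $\mathcal L$ is nonempty, some admissible $\lambda_2$ therefore makes all local minimizers correct if and only if $d>2$. Cubic splines satisfy $q\ge d+2$, which Lian also assumes, only for $d\le2$. In that range all $2^{|\mathcal L|}$ patterns in (c) occur for every admissible tuning.

*Remark 2.* The appendix of Lian (2012) takes all positive eigenvalues of the Gram matrix of B-spline second derivatives to be of order $1/K$. Its diagonal entries are in fact of order $K^3$. Part (a) shows that, under our assumptions, the selection conclusion for the global minimizer survives this correction.

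We next allow any curvature penalty and almost any number of knots. Let $X$ be uniform on $[0,1]^p$, and let $\epsilon_0$ be an independent normal variable with variance one and $\tau$th quantile zero. Denote by $\mathsf P_\sigma$ the law with $Y=\sigma(X_1+\cdots+X_p+\epsilon_0)$. Call a sequence of criteria *clean* at $\mathsf P_\sigma$ if, with probability tending to one, no local minimizer has a nonlinear component.

**Theorem 2.** Consider criteria (2) with $K=o(n/\log n)$ and $\lambda_1\to0$.

(a) There is $M>1$, depending only on $(p,q,\tau)$, with the following property. If the criteria are clean at $\mathsf P_\sigma$, and $\sqrt n\,t_n\to\infty$, $t_n=o(\nu_n)$, and $t_n=O(n^{3/10})$, then for all large $n$

$$\Lambda_n(Mt_n)-\Lambda_n(t_n)>\sigma^{3/5}n^{-4/5}t_n^{2/5}. \tag{4}$$

(b) Let $1/2<d<2$ and $\vartheta_n\downarrow0$. There exist $\sigma$ and a fixed law $\mathsf P^*$, with uniform covariates, error $\epsilon_0$, and Hölder-$d$ components, with the following property. Every sequence of criteria that is clean at $\mathsf P_\sigma$ has, for infinitely many $n$ and with $\mathsf P^*$-probability at least $1/2$, a local minimizer satisfying

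$$\|g-m\|\ge\vartheta_n\,n^{-4d/(5d+10)}.$$

Neither law in (b) depends on $n$ or on the criterion. The next theorem shows that the growth in (4) is also enough.

To describe the slopes, let $h$ be the projection of $X_{\mathcal L}$, with weight $f(0\mid X)$, onto the square integrable additive functions of $X_{\mathcal N}$, constants included. Put $\tilde X=X_{\mathcal L}-h$, $\Xi_1=E\{f(0\mid X)\tilde X\tilde X^T\}$, and $\Xi_2=\tau(1-\tau)E(\tilde X\tilde X^T)$. Both matrices are positive definite under (A1) and (A2).

**Theorem 3.** Assume (A1)–(A4) with $1/2<d\le2$. Use the penalty (3), with $K\asymp n^{4/(5d+10)}$, $\lambda_1,\lambda_2\to0$, and $\min(\lambda_1,\lambda_2)\ge n^{-1/10}$. There is a constant $\kappa_0\geq 1$, depending on the law, such that the following hold whenever $\kappa_0\le\kappa\le\log n$.

(a) With probability tending to one, every stationary point has the true structure and satisfies
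$$\|g-m\|\le C\kappa^{1/2}n^{-4d/(5d+10)}.$$

(b) If $d>1$, the slopes $\hat\beta$ of the components in $\mathcal L$, at any choice of stationary point, satisfy $\sqrt n(\hat\beta-\beta_0)\to N(0,\Xi_1^{-1}\Xi_2\Xi_1^{-1})$ in distribution, where $\beta_0$ is the true slope vector.

Taking $\kappa=\log n$ and combining Theorems 2 and 3 gives the exact exponent.

**Corollary 1.** Let $1/2<d<2$. Call $b$ attainable if some sequence of criteria (2), with $K=o(n/\log n)$ and $\lambda_1\to0$, has the following property at every law satisfying (A1)–(A4): with probability tending to one, all local minimizers have the true structure and error at most $n^{-b}$. The supremum of the attainable exponents is $4d/(5d+10)$.

For $d\ge2$ there is no loss relative to the minimax exponent $d/(2d+1)$ of Stone (1985). Theorem 3 covers $d=2$, and Theorem 1(b) covers $d>2$.

*Remark 3.* The loss comes from measuring nonlinearity by curvature. Let $\Pi$ be the $L_2$ projection onto linear functions, and replace the second penalty by $p_{\lambda_2}(\|g_j-\Pi g_j\|)$. Under the conditions of Theorem 1, every stationary point is then an oracle fit with probability tending to one, for every $d>1/2$. The two seminorms vanish on the same functions, but they are not interchangeable.

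## 3. NUMERICAL ILLUSTRATION

For cubic splines, the definition of $\gamma_q$ reduces to

$$\gamma_4=\frac1\pi\int_0^\pi\frac{1680\,(2-2\cos\theta)^2(2+\cos\theta)}{2416+2382\cos\theta+240\cos2\theta+2\cos3\theta}\,d\theta\approx22.2.$$

Consider median regression with uniform covariates and independent $N(0,\sigma^2)$ errors. Then $\chi_j=\sigma(\pi\gamma_4/2)^{1/2}\approx5.9\sigma$. With $a=3.7$, the unpenalized fit of a linear component lies asymptotically on the flat part of SCAD when $\lambda_2$ is below about $1.6\,\sigma K^{5/2}/\sqrt n$. Table 1 lists the exponents for several values of $d$.

Table 1. Exponents implied by Theorems 1–3

| $d$ | $3/4$ | $1$ | $3/2$ | $2$ | $3$ |
|---|---|---|---|---|---|
| Power of $n$ in $\nu_n$, usual $K$ | $1/2$ | $1/3$ | $1/8$ | $0$ | $-1/7$ |
| Minimax exponent | $3/10$ | $1/3$ | $3/8$ | $2/5$ | $3/7$ |
| Exponent with all local minimizers correct | $12/55$ | $4/15$ | $12/35$ | $2/5$ | $3/7$ |

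## 4. CONCLUSION

The flat tail of SCAD removes bias in variable selection, but on a second derivative it also shelters noise. For twice differentiable components and smooth densities, a $2/5$-power tail removes the resulting local minimizers at no cost in rate. For rougher components, no deterministic continuous monotone function of the curvature can do the same.

The lower bound concerns the set of all local minimizers, and does not say that a good one is hard to compute. It does not cover data-dependent penalties, such as adaptive weights or tuning by an information criterion. We have also not treated the boundary case $a\lambda_2/\nu_n\to\chi_j$, or the path of Lian's perturbed quadratic iteration.

## APPENDIX

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $\kappa$, and "w.h.p." means with probability tending to one. We first obtain bounds that hold simultaneously for all the convex problems $Q_\alpha$. These give Theorems 1 and 3. For Theorem 2 we trap local minimizers on either side of a level set of the curvature.

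For additive $v$, put $T(v)=\max_j\|v_j''\|$. If $v$ is written as a constant plus terms with Lebesgue integral zero, each term has $L_1$ and $L_2$ norms at most twice those of $v$. We use the standard inequalities

$$\|v\|_\infty\le C\sqrt K\|v\|,\qquad \|v\|\le C\sqrt K\|v\|_1,\qquad T(v)\le CK^2\|v\|\qquad(v\in\mathbb G), \tag{A.1}$$

and, for univariate $u$ and $J\ge1$,

$$\|u-\Pi u\|\le C\|u''\|,\qquad \|u\|_\infty\le C\sqrt J\,(\|u\|+J^{-2}\|u''\|). \tag{A.2}$$

Let $I_K$ be a bounded local spline quasi-interpolant that reproduces polynomials of degree less than $q$ (see de Boor 2001). For $w$ Hölder of order $d\le q$,

$$\|w-I_Kw\|_\infty\le C_wK^{-d},\qquad\|(I_Kw)''\|_\infty\le C_wK^{(2-d)_+}.$$

For $d=2$ one may take $C_w=C\|w''\|_\infty$. For continuous $w$, both $\|w-I_Kw\|_\infty$ and $K^{-2}\|(I_Kw)''\|_\infty$ are at most $C$ times the modulus of continuity of $w$ at $1/K$. We apply $I_K$ componentwise and put $m_K=I_Km$. It keeps the zero and linear components of $m$.

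Write $\mathbb P_n$ for the sample average, $\psi(e)=\tau-I\{e\le0\}$, $\xi(v)=\mathbb P_nv(X)\psi(\epsilon)$, and $\langle u,v\rangle=E\{f(0\mid X)u(X)v(X)\}$. Let $\xi^*$ be $\xi$ with independent random signs in place of $\psi(\epsilon_i)$. For deterministic $g$ and $\mathcal U$, symmetrization and contraction (Ledoux and Talagrand 1991, theorem 4.12) give

$$E\sup_{u\in\mathcal U}\big|L_n(g+u)-L_n(g)-E\{L_n(g+u)-L_n(g)\}\big|\le4E\sup_{u\in\mathcal U}|\xi^*(u)|. \tag{A.3}$$

For iid centered vectors $U_i$ with covariance $\Sigma$, expanding the square gives

$$E|\bar U|^2=n^{-1}\operatorname{tr}\Sigma,\qquad\operatorname{var}(|\bar U|^2)\le n^{-3}E|U_1|^4+2n^{-2}\operatorname{tr}\Sigma^2. \tag{A.4}$$

Finally, Jensen's inequality for the Huber function gives $\int\min(u^2,|u|)\ge\|u\|_1^2/2$ when $\|u\|_1\le1$.

**Lemma 1.** Assume (A1) and (A2), and let $J_n\to\infty$. W.h.p., for all $J\in[J_n,n^{2/3}]$ and all additive $v$,

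$$|\xi(v)|\le C\sqrt{J/n}\,\{\|v\|+J^{-2}T(v)\}.$$

Also, for each $J\ge1$, $E\sup_v|\xi^*(v)|/\{\|v\|+J^{-2}T(v)\}\le C\sqrt{J/n}$.

*Proof.* It suffices to treat one coordinate. Let $\zeta_k$ be the norm of $\xi$ on the possibly discontinuous piecewise linear functions with $k$ equal cells. Apply (A.4) with an orthonormal basis, for which $|U_i|^2\le Ck$ and $\|\Sigma\|\le C$. This yields

$$\zeta_k^2\le Ck,\qquad E\zeta_k^2\le Ck/n,\qquad P(\zeta_k^2>2Ck/n)\le C'(k^{-1}+n^{-1}).$$

Let $k_0$ be the power of two in $[J,2J)$, and project $v$ onto the spaces with $k=k_0,2k_0,\ldots$ cells. The projections converge uniformly, and successive differences have norm at most $Ck^{-2}\|v''\|$. Thus

$$|\xi(v)|\le\zeta_{k_0}\|v\|+C\|v''\|\sum_{k>k_0,\ k\text{ dyadic}}k^{-2}\zeta_k.$$

A union bound controls all dyadic $k\in[J_n,n]$. The terms with $k>n$ sum to at most $Cn^{-3/2}\le CJ^{-3/2}n^{-1/2}$. This proves the first claim. For the second, take expectations in the same decomposition for $\xi^*$. □

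Until the proof of Theorem 2, we work in the setting of Theorem 1, with $r=K^{-d}$, or of Theorem 3, with $r=\kappa^{1/2}K^{-d}$. Put $\ell=K\log n/n$. In both settings,

$$\sqrt{K/n}\le Cr,\qquad\sqrt K\,r\log n\to0,\qquad\ell=o(n^{-1/2}). \tag{A.5}$$

Lemma 1 with $J=K$ and (A.1) show that w.h.p. $|\xi(v)|\le Cr\|v\|$ on $\mathbb G$. Define

$$S_g(v)=\mathbb P_nv\,\psi(Y-g),\qquad\bar S_g(v)=E\big[v\{F(g-m\mid X)-\tau\}\big].$$

Then $L_n(g+v)-L_n(g)=-\int_0^1S_{g+sv}(v)\,ds$.

**Lemma 2.** W.h.p., for all $g,v\in\mathbb G$ with $\|g-m\|_\infty\le1$,

$$|S_g(v)-\xi(v)+\bar S_g(v)|\le C\Big(\ell\int v^2|g-m|\Big)^{1/2}+C\ell\|v\|_\infty. \tag{A.6}$$

Consequently, uniformly when $\|g-m\|$ and $\|v\|$ are at most a fixed multiple of $r$,

$$L_n(g+v)-L_n(g)=-\xi(v)+\langle g-m,v\rangle+\tfrac12\langle v,v\rangle+o(r)\|v\|. \tag{A.7}$$

*Proof.* By homogeneity take $\|v\|_\infty=1$. The left side of (A.6) is the absolute value of a centered average of bounded variables whose variance is at most $C\int v^2|g-m|$. Choose $1/n$-nets in the uniform norm for $g$ and $v$, with at most $\exp(CK\log n)$ points. Bernstein's inequality and a union bound give (A.6) on the nets. They also give $\mathbb P_nI\{|Y-g_0|\le1/n\}\le C\ell$ at every net point $g_0$. Passing to the nearest net points then changes the centered average by at most $C\ell$ and the variance bound by at most $C/n$. This proves (A.6).

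If $\|g-m\|\le Cr$, then $\|g-m\|_\infty\le C\sqrt Kr$ by (A.1). By (A.5), the right side of (A.6) is $o(r)\|v\|$. Uniform continuity of $f$ near zero gives $\bar S_g(v)=\langle g-m,v\rangle+o(r)\|v\|$. Integrating along the segment from $g$ to $g+v$ gives (A.7). □

**Lemma 3.** Fix sequences $\bar\lambda\to0$ and $\lambda$ with $\lambda/r\to\infty$. W.h.p. the following hold for all weights $\alpha$ and all minimizers $g$ of $Q_\alpha$.

(a) If all weights are at most $\bar\lambda$, then $\|g_j\|\ge c$ for $j\notin\mathcal Z$, and $\min(\|g_j-\Pi g_j\|,\|g_j''\|)\ge c$ for $j\in\mathcal N$.

(b) Suppose that

$$\alpha_{1j}=0\ \ (j\notin\mathcal Z),\qquad\sum_{j\in\mathcal N}\alpha_{2j}\|m_{K,j}''\|\le Cr^2. \tag{A.8}$$

Then minimizers exist. They satisfy $\|g-m\|\le C'r$, $L_n(g)\ge L_n(m_K)-C'r^2$, and $\|g_j\|\le C'r$ for $j\in\mathcal Z$.

(c) Under (A.8), $g_j=0$ if $j\in\mathcal Z$ and $\alpha_{1j}\ge\lambda$. Likewise $g_j''=0$ if $j\in\mathcal L$ and $\alpha_{2j}\ge\lambda$.

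*Proof.* (a) Fix a small $\eta>0$. Applying $I_K$ to a fixed additive polynomial close to $m$, we obtain $g^\circ\in\mathbb G$ with $\|g^\circ-m\|_\infty\le\eta^2$ and $T(g^\circ)=O(1)$. The population excess loss at $m+\Delta$ is $E\int_0^\Delta\{F(s\mid X)-\tau\}ds$, which lies between $c\int\min(\Delta^2,|\Delta|)$ and $C\|\Delta\|^2$.

On $\{v\in\mathbb G:\|v\|_1=\eta\}$, (A.1), (A.3), and Lemma 1 bound the stochastic deviation by $O_p(K/\sqrt n)=o_p(1)$. Hence $L_n(g^\circ+v)-L_n(g^\circ)\ge c\eta^2$ there w.h.p. The penalty at $g^\circ$ is $O(\bar\lambda)$, so convexity gives $\|g-m\|_1\le2\eta$. Now take $\eta$ small relative to the $L_1$ distances of $m_j$ from the constants, for $j\notin\mathcal Z$, and from the linear functions, for $j\in\mathcal N$. The claim follows, using (A.2).

(b) The penalty at $m_K$ is at most $Cr^2$. For any fixed $R$, (A.7) gives

$$L_n(m_K+v)-L_n(m_K)\ge c\|v\|^2-Cr\|v\|\qquad(\|v\|\le Rr).$$

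For $R$ large, convexity shows that minimizers exist and lie in this ball, which gives the first two bounds. W.h.p. each subinterval contains at most $Cn/K$ observations of each covariate. Then $|\mathbb P_ns|\le C\|s\|$ on $\mathbb S$, so empirical centering increases norms by at most a constant factor. This gives the third bound.

(c) Take $v=-g_j$ in the first case and $v=-(g_j-\Pi g_j)$ in the second. Then $\|v\|\le Cr$. By (A.7), moving to $g+v$ raises the loss by at most $Cr\|v\|$. It lowers the penalty by at least $c\lambda\|v\|$. Therefore $v=0$. □

**Lemma 4.** Let $z\in\mathbb S$, viewed as a function of $x_j$, solve $\langle z,v\rangle=\xi(v)$ for all $v=v(x_j)\in\mathbb S$. Then $\|z''\|/\nu_n\to\chi_j$ in probability.

*Proof.* Let $B$ be the vector of normalized B-splines. Put $\mathbf D_w=K\int wBB^T$ and $\mathbf E=K^{-3}\int B''B''^T$. These matrices are banded and bounded, and $\mathbf D_w$ has a bounded inverse when $w$ is continuous and positive. We have $\|z''\|^2=|\bar U|^2$ with

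$$U_i=K^{5/2}\mathbf E^{1/2}\mathbf D_{\omega_j}^{-1}B(X_{ij})\psi(\epsilon_i).$$

Here $|U_i|^2\le CK^5$ and $\|\Sigma\|\le CK^4$. By (A.4), $\|z''\|^2/\nu_n^2$ has variance $O(n^{-1}+K^{-1})$ and mean

$$\tau(1-\tau)K^{-1}\operatorname{tr}(\mathbf D_{\omega_j}^{-1}\mathbf D_{\varrho_j}\mathbf D_{\omega_j}^{-1}\mathbf E).$$

Let $\mathbf W_w$ be diagonal, with the values of $w$ at the left endpoints of the B-spline supports. Bandedness and continuity give $\mathbf D_w=\mathbf D_1\mathbf W_w+o(1)$ in operator norm. The trace is therefore $\operatorname{tr}(\mathbf W_{\varrho_j/\omega_j^2}\mathbf D_1^{-1}\mathbf E)+o(K)$.

Except in a bounded number of entries, $\mathbf D_1$ and $\mathbf E$ agree with circulant matrices. By Poisson summation their symbols are $\Phi_0$ and $\Phi_2$, where

$$\Phi_s(\theta)=\sum_l(\theta+2\pi l)^{2s}\Big\{\frac{2\sin(\theta/2)}{\theta+2\pi l}\Big\}^{2q},\qquad\min\Phi_0>0.$$

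Thus $\mathbf D_1^{-1}\mathbf E$ differs from the circulant with symbol $\Phi_2/\Phi_0$ by a matrix of bounded rank and norm. All diagonal entries of that circulant equal the same Riemann sum for $\gamma_q$. The mean therefore tends to $\chi_j^2$. □

**Lemma 5.** In the setting of Theorem 1, let $j\in\mathcal L$. Uniformly over the minimizers of all $Q_\alpha$ satisfying (A.8), we have $\|g_j''\|\le\{\chi_j+o_p(1)\}\nu_n$. For those with $\alpha_{2j}=0$, we have $\|g_j''\|=\{\chi_j+o_p(1)\}\nu_n$.

*Proof.* Write

$$g-m=u(x_j)+\Gamma(x_{-j}),\qquad u\in\mathbb S,\quad u''=g_j'',\quad\|u\|+\|\Gamma\|\le Cr. \tag{A.9}$$

Let $b(x_j)=\omega_j(x_j)^{-1}\int f(0\mid x)\varrho(x)\Gamma(x_{-j})\,dx_{-j}$. Then $\langle\Gamma,v\rangle=\langle b,v\rangle$ for functions $v$ of $x_j$. By uniform continuity of the densities, the modulus of continuity of $b$ at $1/K$ is $o(r)$, uniformly in $\Gamma$.

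Put $y=z-I_Kb$. Since $K^2r\asymp\nu_n$, we have $\|y\|\le Cr$ and $\|y''\|=\|z''\|+o(\nu_n)$. For $v=y-u$, (A.7) gives

$$0\le Q_\alpha(g+v)-Q_\alpha(g)=-\tfrac12\langle v,v\rangle+o(r)\|v\|+\alpha_{2j}(\|y''\|-\|u''\|).$$

If $\alpha_{2j}=0$ or $\|u''\|\ge\|y''\|$, this forces $\|v\|=o(r)$, and then $\|v''\|=o(\nu_n)$ by (A.1). Both claims now follow from Lemma 4. □

*Proof of Theorem 1.* A stationary point $g$ minimizes $Q_{\alpha(g)}$. By Lemma 3(a), $\alpha_{1j}(g)=0$ for $j\notin\mathcal Z$ and $\alpha_{2j}(g)=0$ for $j\in\mathcal N$. Thus (A.8) holds and gives the rate. For $j\in\mathcal Z$ we have $\|g_j\|\le Cr<\lambda_1$, so $\alpha_{1j}=\lambda_1$ and $g_j=0$ by Lemma 3(c). If also $g_j''=0$ for all $j\in\mathcal L$, then $g$ is an oracle fit, because $Q_{\alpha(g)}=L_n$ on the oracle subspace.

For a global minimizer, use $Q(g)\le Q(m_K)$. Every penalty term that is nonzero at $m_K$ takes its maximal value at $g$. Lemma 3(b) therefore gives $p_{\lambda_2}(\|g_j''\|)\le Cr^2=o(\lambda_2^2)$ for $j\in\mathcal L$. Hence $\alpha_{2j}=\lambda_2$, and Lemma 3(c) completes (a).

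Under the hypothesis of (b), Lemma 5 gives $\|g_j''\|\le(1-\eta)a\lambda_2$ for a fixed $\eta>0$. Then $\alpha_{2j}\ge c\lambda_2$, and Lemma 3(c) gives $g_j''=0$.

For (c), take $\alpha_{1j}=\lambda_1I\{j\in\mathcal Z\}$ and $\alpha_{2j}=\lambda_2I\{j\notin\mathcal N\cup\mathcal A\}$, and let $g$ minimize $Q_\alpha$. By Lemmas 3 and 5, each seminorm with positive weight vanishes at $g$, and each seminorm with zero weight strictly exceeds the corresponding $a\lambda_1$ or $a\lambda_2$. So $Q-Q_\alpha$ is constant near $g$, and $g$ is the required local minimizer.

Finally, consider weights bounded by $\max(\lambda_1,\lambda_2)$ with $\alpha_{1j}=0$ for $j\notin\mathcal Z$ and $\alpha_{2j}=0$ for $j\in\mathcal N\cup\mathcal L^*$. The same lemmas show that any minimizer $g$ has $\|g_j''\|>a\lambda_2$ on $\mathcal L^*$, and that $\alpha(g)$ is again of this form. The assertion about LLA follows by induction from $\alpha=0$. □

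*Proof of Remark 3.* Lemma 3 and its proof hold with $\|g_j-\Pi g_j\|$ as the second seminorm. For $j\in\mathcal L$, this seminorm is at most $Cr<\lambda_2$ at every stationary point. Its weight is then $\lambda_2$, and Lemma 3(c) applies. The rest is the first paragraph of the preceding proof. □

*Proof of Theorem 3.* The derivative of the added term in (3) is

$$\tfrac25\kappa t(1+nt^2)^{-4/5}\le\kappa\min(n^{-1/2},\,n^{-4/5}t^{-3/5}).$$

Let $g$ be stationary and $\alpha=\alpha(g)$. Lemma 3(a) applies. It gives $\alpha_{1j}=0$ for $j\notin\mathcal Z$ and $\alpha_{2j}\le C\kappa n^{-4/5}$ for $j\in\mathcal N$. Since $\kappa n^{-4/5}K^{2-d}\asymp r^2$, condition (A.8) holds. As $r=o(n^{-1/10})$, Lemma 3 gives the rate and the correct zero components. It also gives $g_j''=0$ for every $j\in\mathcal L$ with $\|g_j''\|\le\lambda_2$.

For (a), it remains to exclude $j\in\mathcal L$ with $t=\|g_j''\|>\lambda_2$. We first remove the bias passed on by the other components. With the notation (A.9), define

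$$H(s,x_j)=\int\int_0^{s+\Gamma(x_{-j})}f(e\mid x)\varrho(x)\,de\,dx_{-j}.$$

We have $\|\Gamma\|_\infty\le C\sqrt Kr\to0$. For $s$ in a fixed small neighborhood of zero, (A4) gives

$$H_s\ge c,\qquad|H_s|+|H_{ss}|+|H_{sx}|\le C,\qquad|H|+|H_x|+|H_{xx}|\le C(|s|+r),$$

where the subscript $x$ denotes differentiation in $x_j$. The equation $H(w,x_j)=0$ thus has a solution with $\|w\|_\infty\le Cr$. Implicit differentiation gives

$$w'=-H_x/H_s,\qquad w''=-(H_{xx}+2H_{sx}w'+H_{ss}w'^2)/H_s,$$

so $\|w''\|_\infty\le Cr$. Put $w_K=I_Kw$, $v=u-w_K$, and $g^\circ=g-v$. Then $\|v\|\le Cr$, $\|w_K''\|\le Cr\le t/2$, and $\|v''\|\le2t$. For $0\le s\le1$,

$$\bar S_{g^\circ+sv}(v)=\int v\,H(w_K+sv,x_j)\,dx_j\ge cs\|v\|^2-CK^{-2}r\|v\|.$$

Since $v$ and $\Gamma$ depend on different coordinates,

$$\int v^2|g^\circ+sv-m|\le C\|v\|^2(r+\|v\|_\infty).$$

Let $J=(1+nt^2)^{1/5}$ and $\delta^2=J/n$. From $n^{-1/10}\le t\le CK^2r$ we get $n^{4/25}\le J\le n^{2/3}$. Also $J^{-2}t\le\delta$. Lemma 1, (A.2), and (A.5) give

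$$|\xi(v)|+\ell\|v\|_\infty\le C\delta(\|v\|+\delta).$$

Insert the last three displays into (A.6) and integrate over $s$. This yields

$$\begin{aligned}L_n(g)-L_n(g^\circ)&\ge c\|v\|^2-CK^{-2}r\|v\|-C\delta(\|v\|+\delta)-C\|v\|\{r\ell+\delta(\|v\|+\delta)\}^{1/2}\\&\ge-C(\delta^2+r\ell+K^{-4}r^2),\end{aligned}$$

where the second step uses Young's inequality. Because $d>1/2$, we have $nr\ell=\kappa^{1/2}K^{1-d}\log n=o(n^{4/25})$. Also $K^{-4}r^2=O(\kappa n^{-8/5})$. Hence $L_n(g)-L_n(g^\circ)\ge-C_0\delta^2$, with $C_0$ independent of $\kappa$.

Moving from $g$ to $g^\circ$ lowers the penalty in $Q_\alpha$ by at least

$$\frac{\alpha_{2j}t}{2}\ge\frac{\kappa\delta^2}{5}\,\frac{nt^2}{1+nt^2}\ge\frac{\kappa\delta^2}{10}.$$

For $\kappa>10C_0$ this contradicts minimality, which proves (a).

For (b), the normal equations express each component $h_k$ of a coordinate of $h$ as $\omega_k^{-1}$ times an integral over $x_{-k}$. The integrand is $f(0\mid x)\varrho(x)$ times an integrable function of $x_{-k}$. By (A4), $h_k$ is twice continuously differentiable.

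Let $v$ be the quasi-interpolant of a coordinate of $\tilde X$. Its uniform approximation error is $O(K^{-2})$, and $T(v)\le C$. Moving from $g$ to $g\pm v/n$ changes the penalty in $Q_\alpha$ by at most $C\kappa n^{-9/5}$. Minimality gives

$$\pm\int_0^1S_{g\pm sv/n}(v)\,ds\le C\kappa n^{-4/5}.$$

By (A.6) and (A4), both integrals equal $\xi(v)-\langle g-m,v\rangle+O\{r^2+(r\ell)^{1/2}+\ell\}$. When $d>1$, these errors and $rK^{-2}$ are $o(n^{-1/2})$. Replacing $v$ by the coordinate of $\tilde X$ changes $\xi$ by $o_p(n^{-1/2})$. Since $g$ has the true structure, $\langle g-m,\tilde X\rangle=\Xi_1(\hat\beta-\beta_0)$. Therefore

$$\Xi_1(\hat\beta-\beta_0)=\xi(\tilde X)+o_p(n^{-1/2})$$

uniformly over stationary points, and the central limit theorem applies. □

We turn to Theorem 2. From now on $X$ is uniform and $K=o(n/\log n)$. We use the matrix Chernoff bound (Tropp 2012, theorem 1.1) in the following form. For iid vectors in $\mathbb R^D$ with identity second moment and squared length at most $R$, the empirical second moment is singular with probability at most $De^{-n/(8R)}$. An orthonormal basis of $\mathbb G$ has $D,R=O(K)$. So w.h.p. $L_n$ is coercive on $\mathbb G$, and $Q$ attains its minimum on every nonempty closed subset.

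We may assume $\Lambda_n(0)=0$. Subtracting a constant from $Q$, write

$$Q=\tilde L+\sum_j\Lambda_n(\|g_j''\|),\qquad\tilde L(g)=L_n(g)+\sum_j\{p_{\lambda_1}(\|g_j\|)-p_{\lambda_1}(\infty)\}\le L_n(g).$$

Let $F_0$ be the distribution function of $\epsilon_0$. For $t\ge n^{-1/2}$, put $J_t=(nt^2)^{1/5}$ and $\delta_t^2=J_t/n=n^{-4/5}t^{2/5}$, so that $t=J_t^2\delta_t$.

**Lemma 6.** Let $Y=m^\circ(X)+\eta(X_1)+\epsilon_0$, where $m^\circ\in\mathbb G$ and $\eta$ are deterministic and $\|\eta\|_\infty\le1$. Suppose each component of $m^\circ$ is at $L_1$ distance at least $1/8$ from the constants. Let $n^{-1/2}\le t=O(n^{3/10})$, and suppose that

$$\Big|\int u\{F_0(-\eta)-\tau\}\Big|\le\delta_t(\|u\|+\delta_t)\quad\text{on }\ \mathcal U=\{u\in\mathbb G:T(u)\le t\}. \tag{A.10}$$

Then for large $n$, with probability at least $2/3$,
$$\tilde L(m^\circ+u)\ge L_n(m^\circ)-C_1\delta_t^2\qquad\text{for all }u\in\mathcal U,$$
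where $C_1$ depends only on $(p,q,\tau)$.

*Proof.* Put $D(u)=L_n(m^\circ+u)-L_n(m^\circ)$. By (A.10),

$$ED(u)\ge c\int\min(u^2,|u|)-\delta_t(\|u\|+\delta_t).$$

Fix $R\ge1$ and consider $u\in\mathcal U$ with $\|u\|\le R\delta_t$. By (A.2), $\|u\|_\infty\le CRJ_t/\sqrt n\to0$. By (A.3), Lemma 1, and Markov's inequality, with probability at least $3/4$ we have $D(u)\ge c\|u\|^2-CR\delta_t^2$ for all such $u$. Choose $R$ so that this is positive when $\|u\|=R\delta_t$. By convexity $D>0$ on the rest of $\mathcal U$, so $D\ge-C_1\delta_t^2$ on $\mathcal U$.

If $\tilde L(m^\circ+u)\ne L_n(m^\circ+u)$, some component has norm below $a\lambda_1$. For large $n$ this forces $\|u\|_1\ge1/20$. On $\{u\in\mathcal U:\|u\|_1=1/20\}$, (A.2) gives $\|u\|\le C(1+t)$, and $\delta_t(1+t)\to0$. The same bounds then show that w.h.p. $D\ge c$ on this set, and by convexity whenever $\|u\|_1\ge1/20$. This exceeds $L_n-\tilde L=O(\lambda_1^2)$. □

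**Lemma 7.** Under $\mathsf P_1$, suppose $J_t\to\infty$ and $J_t=o(K)$. W.h.p. there is $u=u(x_1)\in\mathbb S$ with $\|u''\|\le t$ and $L_n(m+u)\le L_n(m)-c_1\delta_t^2$, where $c_1>0$ depends only on $(q,\tau)$.

*Proof.* Put $J=\lceil J_t\rceil$. Take a smooth nonzero $\phi$ supported in $[1/4,3/4]$, with $0\le\phi\le1$. Let $\phi_k$ be the quasi-interpolant of $\phi(Jx_1-k+1)$, for $1\le k\le J$. For large $n$ these have disjoint supports, and

$$\|\phi_k\|_\infty\le2,\qquad\|\phi_k\|^2\asymp J^{-1},\qquad\|\phi_k''\|_\infty\le CJ^2.$$

The second moment of $\xi(\phi_k)$ is of order $(nJ)^{-1}$, and its fourth moment is $O\{(nJ)^{-2}\}$. Hölder's inequality gives $E\sum_k|\xi(\phi_k)|\ge c\delta_t$. Changing one observation changes this sum by $O(1/n)$, so its variance is $O(1/n)=o(\delta_t^2)$ by the Efron–Stein inequality.

Let $u=\theta\delta_t\sum_k\operatorname{sign}\{\xi(\phi_k)\}\phi_k$. Then $\|u''\|\le C\theta t$, and w.h.p.

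$$L_n(m+u)-L_n(m)\le-\xi(u)+2\theta\delta_t\,\mathbb P_nI\{|\epsilon_0|\le2\theta\delta_t\}\le(-c\theta+C\theta^2)\delta_t^2.$$

Take $\theta$ to be a small constant. □

*Proof of Theorem 2.* (a) Dividing $Y$, $g$, and $Q$ by $\sigma$ reduces the claim to $\sigma=1$. The first penalty becomes $\sigma p_{\lambda_1/\sigma}$, for which the proof of Lemma 6 is unchanged.

Choose $M>1$ with $c_1M^{2/5}>C_1+1$. Write $t=t_n$, and note that $t=o(\nu_n)$ means $J_t=o(K)$. Suppose $\Lambda_n(Mt)-\Lambda_n(t)\le\delta_t^2$ along a subsequence. Apply Lemma 6 with $m^\circ=m$ and $\eta=0$. Apply Lemma 7 at $Mt$ to obtain $g^\dagger=m+u$. With probability at least $2/3-o(1)$, we have $T(g^\dagger)>t$ and

$$Q(g^\dagger)\le L_n(m)-(c_1M^{2/5}-1)\delta_t^2+\Lambda_n(t)<L_n(m)-C_1\delta_t^2+\Lambda_n(t)\le\inf_{T(g)=t}Q(g).$$

A minimizer of $Q$ over $\{T\ge t\}$ then has $T>t$. It is a local minimizer with a nonlinear component, which contradicts cleanness. This argument also applies when the conditions on $t_n$ hold only along a subsequence.

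(b) Define $\sigma$ by $\sigma^{3/5}=C_1(M+1)^{2/5}$. Let $\mathsf P^*$ have

$$m(x)=\sum_jx_j+\sum_{l\ge1}A_l\cos(2\pi k_lx_1),$$

with the terms chosen recursively as follows. Let $m^{(l)}$ contain the linear part and the first $l-1$ cosines. Choose $t_l\ge\max\{1,\|(m_1^{(l)})''\|_\infty\}$ so large that $T(I_Km^{(l)})\le t_l$ for all $K$. For an integer $n_l$, put

$$\theta_l=2^{-l}/t_l,\qquad k_l=\lceil n_l^{4/(5d+10)}\rceil,\qquad A_l=\theta_lk_l^{-d}.$$

Start from $A_0=1/16$, $n_0=1$, and $k_0=0$. Since $d<2$, we can choose $n_l>n_{l-1}$ so large that

$$k_l>k_{l-1},\quad A_l\le\min(A_{l-1}/2,\,1/n_{l-1}),\quad t_l\le\log n_l,\quad t_lk_l^{-2}\le A_l/l,\quad\vartheta_{n_l}\le\theta_l/l.$$

The functions $k^{-d}\cos(2\pi kx)$ have bounded Hölder-$d$ norms and $\sum_l\theta_l\le1$, so $m$ has Hölder-$d$ components.

Take $n=n_l$ with $l$ large, and drop the subscript from $k_l$, $A_l$, and $t_l$. Since $A/4\ge\vartheta_nn^{-4d/(5d+10)}$, it suffices to find a local minimizer with error at least $A/4$. Let $e(x)=\cos(2\pi kx_1)$. Then $\int me=A/2$, and two integrations by parts give $\int ge=(2\pi k)^{-2}\int g_1''(1-e)$. Thus

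$$\|g-m\|\ge A/2-k^{-2}\|g_1''\|\qquad(g\in\mathbb G). \tag{A.11}$$

Applying (A.1) to $g-I_Km^{(l)}$ gives $\|g_1''\|\le Ct+CK^2(\|g-m\|+A)$. Hence there is $c_2>0$ such that, if $K\le c_2k$, every $g\in\mathbb G$ has error at least $A/4$. If this occurs for infinitely many $l$, a global minimizer proves the claim.

Otherwise $K>c_2k$ for all large $l$. Then $\nu_n$ grows at least as a positive power of $n$, so (4) holds at $t$. Choose $c^*\in[-A,A]$ so that $b=F_0(c^*-Ae)-\tau$ has integral zero, and put $m^\circ=I_Km^{(l)}+c^*$. Uniformly in $x$,

$$\eta=m-m^\circ=Ae-c^*+O(tk^{-2}+n^{-1})=Ae-c^*+o(n^{-2/5}).$$

On each period, $b$ has integral zero and is symmetric about the midpoint. It is therefore orthogonal to linear functions there. Also $|b|\le CA$. For additive $u$ with $T(u)\le(M+1)t$, it follows that

$$\Big|\int ub\Big|\le CAk^{-2}(M+1)t\le C(M+1)2^{-l}n^{-4/5}.$$

These two displays verify (A.10) at $(M+1)t$. The components of $m^\circ$ are at $L_1$ distance at least $1/4-1/16-o(1)$ from the constants, so Lemma 6 applies. With probability at least $2/3$, every $g$ with $T(g)=Mt$ satisfies

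$$Q(g)\ge L_n(m^\circ)-C_1(M+1)^{2/5}\delta_t^2+\Lambda_n(Mt)>L_n(m^\circ)+\Lambda_n(t)\ge Q(m^\circ),$$

where the strict inequality is (4). A minimizer of $Q$ over $\{T\le Mt\}$ exists w.h.p. On the event above it has $T<Mt$, and so is a local minimizer. By (A.11), its error is at least $A/2-MA/l\ge A/4$. □
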